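# The Rate of Feedback Codes for Restricted Insertions Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maringer, Polyanskii, Vorobyev and Welter found a closed formula for the maximal asymptotic rate of binary feedback codes that correct a fraction $\tau$ of insertions and deletions. We keep their model, including its fixed number of transmissions, and weaken the adversary: it may only insert symbols, in patterns taken from a given finite list. We prove that for every $\tau>0$ no algorithm computes the maximal rate from the list.

When the number of insertions is unlimited, this rate is the zero-error feedback capacity of a memoryless channel with synchronization errors. It is undecidable whether the capacity is $0$ or close to $1$. With the rate defined as a limit superior, the possible capacities are exactly the numbers in $[0,1]$ that are limits superior of computable rational sequences. For one particular list, the number of insertions per transmitted bit at which the rate drops to zero is an uncomputable real greater than $1$.

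In contrast, if the sender may stop early, an extension of Shannon's formula makes the rate computable for every finite list and every rational $\tau>0$.

## 1 Introduction

Noiseless feedback often turns a hard zero-error problem into a solvable one. No algorithm is known for the zero-error capacity of a discrete memoryless channel. With feedback, Shannon [1] showed that it is either zero or given by a linear program, and that a simple criterion tells which case occurs. Berlekamp [2] and Zigangirov [3] determined the optimal rate of binary feedback codes for every fraction of substitutions. Zhao and Permuter [4] treated finite-state channels whose state is known at both ends.

The same happens for the insertion-deletion codes of Levenshtein [5]. Their optimal rate without feedback is unknown, although the list-decoding capacity for insertions was recently found [6]. With feedback, Maringer, Polyanskii, Vorobyev and Welter [7] determined the binary rate for every fraction of errors. Their channel replaces each transmitted symbol by a word, and the receiver sees only the concatenation of these words. This is also how Dobrushin's general memoryless channels with synchronization errors [8] operate. One may therefore hope that the formulas of [1] and [7] are instances of one effective description of feedback capacity. We show that no such description exists.

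Several capacities are already known to be uncomputable. Elkouss and Pérez-García [9] proved this for the ordinary capacity of finite-state channels. Majumdar [10] studies undecidability of exact comparison for the ordinary feedback capacity of such channels. These works rely on the internal state of the channel. Boche and Deppe [11] and Grigorescu, Boche, Schaefer and Poor [12] obtain negative results when the transition probabilities are given as computable real numbers. The channels in this paper have no state, and each is specified by two finite sets of binary words.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. The length of a word $y$ is $|y|$, juxtaposition denotes concatenation, and $0^k$ is a run of $k$ zeros. Logarithms are binary.

A real number is *computable* if an algorithm approximates it to any requested precision. It is *upper semicomputable* if the set of rationals above it is computably enumerable. If $H$ is the halting set, then $\sum_{i\ge1,\,i\notin H}3^{-i}$ is upper semicomputable and not computable.

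### 1.2 Problem statement

A *finite insertion channel* is a pair $W=(W_0,W_1)$ of finite sets of binary words such that $b\in W_b$ and every word of $W_b$ contains the symbol $b$. Let $\ell$ be the largest length of these words.

The sender holds a message $m$ and makes exactly $n$ transmissions. In the $i$th one it sends a bit $c_i=c_i(m,y_1,\dots,y_{i-1})$. The adversary, who knows the message and the code, selects the output $y_i\in W_{c_i}$, subject to

$$\sum_{i=1}^n(|y_i|-1)\le t .$$

The receiver must recover $m$ from the concatenation $y_1\cdots y_n$. This is the model of [7] with the single added requirement $y_i\in W_{c_i}$. We take encoders to be defined on all histories.

Let $M_W(n,t)$ be the largest possible number of messages. As in [7], the *maximal asymptotic rate* is

$$R_W(\tau):=\limsup_{n\to\infty}\frac{\log M_W(n,\lfloor\tau n\rfloor)}{n}.$$

We allow every $\tau\ge0$. The *zero-rate threshold* is $\tau_W:=\sup\{\tau:R_W(\tau)>0\}$.

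For $\tau\ge\ell$ the budget imposes no restriction, and we put $C_W:=R_W(\ell)$. This is the zero-error feedback capacity of any memoryless channel with synchronization errors whose two output distributions have supports $W_0$ and $W_1$.

Suppose that several messages can produce the same first outputs. Their encoders must then continue as a code for the remaining length and budget. Applied to error-free outputs, this observation gives

$$M_W(n,t)\le 2^{n-s}M_W(s,t)\le 2^n\qquad(0\le s\le n).\tag{1}$$

### 1.3 Our contribution

Our first result rules out a general algorithm, even for an arbitrarily small fraction of errors.

**Theorem 1.**

*(a) Fix $0<\varepsilon<1$. No algorithm distinguishes the finite insertion channels with $C_W=0$ from those with $C_W\ge1-\varepsilon$.*

*(b) Fix $\tau>0$. No algorithm, given a finite insertion channel $W$ and a rational $\eta>0$, returns $R_W(\tau)$ to within $\eta$.*

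The channel of [7] has zero-rate threshold $1/2$. Once the insertion patterns are restricted, the threshold of a single channel can be uncomputable.

**Theorem 2.** *There is a finite insertion channel $W$ for which $\tau_W$ is an uncomputable real number in $(1,\infty)$.*

We also determine all values of the zero-error feedback capacity.

**Theorem 3.** *A number $r\in[0,1]$ equals $C_W$ for some finite insertion channel $W$ if and only if $r$ is the limit superior of a computable sequence of rationals.*

These numbers form the level $\Pi_2$ of the arithmetical hierarchy of reals [13]. Theorem 3 uses the limit superior in the definition of the rate. The bounds behind Theorems 1 and 2 hold for all large $n$.

Finally, we identify the feature of the model that causes the difficulty. Define $\widetilde R_W(\tau)$ in the same way as $R_W(\tau)$, except that the sender makes *at most* $n$ transmissions and may use the feedback to decide when to stop. An *$s$-step strategy* $\sigma$ is an encoder of length $s$ for one message. Let $Y(\sigma)$ be its set of possible concatenated outputs, with no budget. For $\gamma\ge0$ and $\tau>0$, put

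$$\psi_s(\gamma):=\min_P\max_z\,2^{-\gamma(|z|-s)}P\{\sigma:z\in Y(\sigma)\},\qquad F_s(\tau):=\max_{\gamma\ge0}\Big(-\frac{\log\psi_s(\gamma)}{s}-\gamma\tau\Big),$$

where $P$ ranges over probability distributions on $s$-step strategies.

**Theorem 4.** *For every finite insertion channel $W$, every $\tau>0$ and every $s\ge1$,*

$$F_s(\tau)-\frac{\log(\ell s)}{s}\le\widetilde R_W(\tau)\le F_s(\tau).$$

*In particular, $\widetilde R_W(\tau)$ can be computed to any precision from $W$ and a rational $\tau>0$.*

The idea behind Theorems 1–3 is that the loss of synchronization provides unbounded memory. A received word may split into channel outputs in several ways. The differences between the numbers of outputs in these splittings act as counters. Two splittings cause confusion only if both have exactly $n$ outputs, and this acts as a test for zero.

We use Minsky's counter machines [14]. Letting one player challenge the other's claims about a counter is a standard device in undecidability proofs for games; see, for example, [15]. Theorem 3 is in the spirit of the Hochman–Meyerovitch characterization of entropies [16]. Theorem 4 combines ideas of Shannon [1], Elias [17] and Blackwell [18].

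### 1.4 Outline

Section 2 turns a counter program into a channel. Sections 3 and 4 give upper and lower bounds on the rate of that channel. Section 5 applies them to two programs and proves Theorems 1–3. Section 6 proves Theorem 4, and Section 7 lists open questions.

## 2 Construction of a channel from a counter program

### 2.1 Counter programs

A *program* with counters $x_1,\dots,x_d$ is a finite directed graph whose vertices are called *instructions*. One instruction is initial, and every instruction has a successor. An instruction $p$ has a vector $\delta(p)\in\{-1,0,1\}^d$ and is of one of three kinds:

- a *test* carries one condition, either $x_j=0$ or $x_j\ge0$;
- a *choice* has exactly two outgoing arcs, labelled $0$ and $1$;
- a *plain* instruction carries no further data.

A plain instruction with zero vector is *idle*. One idle instruction may be designated as the *gate*. Choices and the gate are needed only for Theorem 3.

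A *run* is a walk $p_1,\dots,p_s$ that starts at the initial instruction. The counter values at step $i$ are $x(i)=\delta(p_1)+\dots+\delta(p_i)$. The run is *legal* if $x(i)$ satisfies the condition of $p_i$ whenever $p_i$ is a test. The *parameters* $(s,v,e)$ of the run are its length $s$, the number $v$ of its steps that are not plain, and

$$e:=(d+1)s+\sum_{j=1}^d x_j(s).$$

A run *meets the deadline $N$* if it is legal, has $N$ steps, ends at the gate, and has $x_d(N)=0$.

All our programs have two properties.

**(P1)** The program begins with a chain called the *guard*. It consists of $G\ge1$ idle instructions followed by the tests $x_1=0,\dots,x_d=0$, all with zero vectors. No arc enters the initial instruction, and the gate is not in the guard.

**(P2)** No two consecutive steps of a run decrement the same counter.

### 2.2 The channel

We first build a directed graph whose edges read bits from *tapes* numbered $0,1,\dots,d$. A *link* for tape $j$ is a pair of parallel edges that read $0$ and $1$ from tape $j$. An *exit* for tape $j\ge1$ is a set of four parallel edges, each of which reads one bit from tape $0$ and one from tape $j$, in all four combinations.

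The instructions are among the vertices, and the initial instruction is called the *root*. The edges are as follows.

1. At each instruction $p$ starts a chain of links, with $1+\delta_j(p)$ links for tape $j$, for $j=1,\dots,d$. The edges leaving the end of the chain read tape $0$.
   - If $p$ is plain, a link leads to each successor.
   - If $p$ is a choice, an edge reading $b$ leads to the successor labelled $b$.
   - If $p$ is a test with condition $T$, an edge reading $0$ leads to each successor, and an edge reading $1$ leads to an additional vertex $f_T$.
2. Let $T$ be a condition on $x_j$. A *short cycle* of links starts and ends at $f_T$ and reads the tapes $j,0$ in this order. If $T$ is $x_j\ge0$, there is also a *long cycle* reading the tapes $j,0,0$. An exit for tape $j$ leads from $f_T$ to the root.
3. If there is a gate, an exit for tape $d$ leads from it to the root.

A path through the chain of $p$, followed by one of the edges reading tape $0$, is a *pass* of $p$. The passes of a run $p_1,\dots,p_i$

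$$\text{read tape }0\text{ exactly }i\text{ times and tape }j\text{ exactly }i+x_j(i)\text{ times.}\tag{2}$$

In particular, the parameter $e$ of a run is the number of edges in its passes.

All edges entering a vertex other than the root read the same single tape. We call its number the *type* of the vertex. A *$j$-word* is a path with the following properties:

- it starts at the root or at a vertex of type $j$;
- its last edge reads tape $j$;
- no earlier edge reads tape $j$ or enters the root.

We call $j$ the *role* of the word. Its *bit* is the bit that its last edge reads from tape $j$.

A word has only one role. For a word that does not start at the root, the role is the type of its first vertex. A word that starts at the root ends within the first pass, on an edge that reads a single tape.

By (P2), any two consecutive passes read every tape. After entering $f_T$, a path reads only tape $0$ and the tape tested by $T$, and each cycle reads both. Hence a word has at most $3(2d+1)$ edges.

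Let $E$ be the set of edges. Over the alphabet $\{0,1\}\cup E$, define

$$V_b:=\{b\}\cup\{\text{words of any role whose bit is }b\},\qquad b=0,1.$$

These two sets are finite and disjoint.

It remains to make the outputs binary. Fix $k\ge2$, and give the edges distinct binary labels $\beta_1\cdots\beta_h$, where $h=\lceil\log|E|\rceil$. Let $\varphi$ fix the letters $0$ and $1$ and replace each edge by the block

$$1\,0^k\,1\,\beta_1\,1\,\beta_2\,1\cdots\beta_h\,1$$

of length $\lambda:=k+2h+2$. Then $W_b:=\varphi(V_b)$ defines a finite insertion channel with

$$\ell\le3(2d+1)\lambda.\tag{3}$$

Call a word over $\{0,1\}\cup E$ *clean* if it has no $k$ consecutive letters $0$. In the image of a clean word, the runs $0^k$ locate exactly the blocks. So $\varphi$ is injective on clean words. All words of $V_b$ are clean, and we identify each output $y_i$ with its preimage in $V_{c_i}$.

### 2.3 Words with two factorizations

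**Lemma 5.** *Take two factorizations of the same word into words of $V_0\cup V_1$, and cut the word at all their common boundaries. Each piece is either a single word of both factorizations or an* excursion*, which means the following.*

- *The piece is a path from the root to the root that does not visit the root in between.*
- *One factorization splits it into $0$-words, and the other splits it into $j$-words for some $j\ge1$.*
- *Its last edge belongs to an exit for tape $j$.*

*Proof.* Consider a piece that is not a common word. One of its two first words is a proper prefix of the other, so both consist of edges. Their roles differ, because a $j$-word ends as soon as it reads tape $j$. They start at the same vertex, which must therefore be the root.

Every interior boundary of one factorization lies strictly inside a word of the other. The two letters adjacent to it are thus consecutive edges that meet at a vertex other than the root. Hence the piece is a path with no interior visit to the root. The words on both sides of such a boundary have the type of that vertex as their role, so each factorization keeps its role throughout.

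The last edge reads the tapes of both roles. Only exit edges read two tapes, and one of these is tape $0$. ∎

The *lag* of an excursion is its number of $j$-words minus its number of $0$-words.

## 3 Upper bound on $R_W(\tau)$

Sending $1$ at a test can be viewed as challenging its condition. In this section we show that a code cannot challenge a true condition, so the bit sent at such a test carries no information.

Fix a code of length $n$ that corrects $t$ insertions, and two messages $m\ne m^*$. Consider a path that starts at the root and has no interior visit to it. For each $j$, the edges that read tape $j$ cut an initial part of the path into $j$-words. We call the path *consistent* if, for every $j$, each of the first $n$ of these words has the bit that the encoder sends after the preceding ones. Here the encoder holds $m$ if $j=0$ and $m^*$ if $j\ge1$. After its $n$th bit, a tape is required to supply zeros.

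The next bit of tape $j$ depends only on the $j$-words already completed. Therefore a consistent path has exactly one consistent extension through any link or exit.

**Lemma 6.**

*(a) Let $p_1,\dots,p_i$ be a legal run whose passes have $e$ edges, and let $p_i$ be a test on $x_j$. Suppose that $i+2x_j(i)<n$ and $t\ge\min\{\ell n,\lambda(e+2n)\}$. Then a consistent path that makes the passes of $p_1,\dots,p_i$ reads $0$ from tape $0$ in the last pass.*

*(b) Let $t\ge\ell n$, and let $p_1,\dots,p_n$ meet the deadline $n$. Then no consistent path makes the passes of $p_1,\dots,p_{n-1}$ and arrives at $p_n$.*

*Proof.* (a) Suppose that the path reads $1$ and enters $f_T$. By legality, $x:=x_j(i)$ is nonnegative, and it is zero if $T$ is an equality. Extend the path consistently by $x$ long cycles. By (2), tapes $0$ and $j$ have now both been read $i+2x\le n-1$ times. Add short cycles until both have been read $n-1$ times, and take the exit.

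The resulting path is a concatenation of $n$ outputs for $m$, and also of $n$ outputs for $m^*$. It has at most $e+2n$ edges, so it respects the budget. This contradicts correct decoding.

(b) By (2), such a path has read both tapes $0$ and $d$ exactly $n-1$ times. Taking the exit at the gate gives the same contradiction. ∎

**Lemma 7.** *Suppose that a legal run without choices has parameters $(s,v,e)$. Then $R_W(\tau)\le1-v/s$ for every $\tau>\max\{2\lambda,\ \lambda e/s-1\}$.*

*Proof.* Let $n>3s$ and $t\ge\lambda(e+2n)$. Fix a message $m^*$ and a successor of the last instruction of the run. For each $m\ne m^*$, follow the run with a consistent path. Since $x_j(i)\le i\le s$, Lemma 6(a) applies at every test. The path therefore completes the run and reads $0$ from tape $0$ at all $v$ tests.

The bits on the other tapes are determined by $m^*$ and the earlier part of the path. So the path is determined by the remaining $s-v$ bits of tape $0$. Messages with the same path have the same first $s$ outputs, which contain $\lambda e-s$ insertions. Hence $M_W(n,t)\le1+2^{s-v}M_W(n-s,t-\lambda e+s)$. Since $s-v\ge1$, this gives

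$$M_W(n,t)+1\le2^{s-v}\big(M_W(n-s,\,t-\lambda e+s)+1\big).$$

Start from $t=\lfloor\tau n\rfloor$ and iterate. The inequality $t>\tau n-1$ is preserved, because $\lambda e-s<\tau s$. As $\tau>2\lambda$, the hypotheses on $n$ and $t$ hold until $n$ falls below a constant. At that point we apply (1). ∎

## 4 Lower bound on $R_W(\tau)$

The sender will challenge every false condition, which makes the lag of the current excursion nonzero. This alone does not suffice, because the adversary could cancel the lag in a later excursion. The guard, together with one extra bit after each exit, prevents the cancellation.

### 4.1 Feedback insertion code

A *plan* assigns an infinite binary sequence $\kappa_N$ to every $N\in[n]$. A run *follows* $\kappa_N$ if the labels of the arcs by which it leaves its choices form a prefix of $\kappa_N$. The plan is *safe* if, for every $N$, no run that follows $\kappa_N$ meets the deadline $N$. For a program without a gate, every plan is safe.

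An *attempt* is a maximal sequence of consecutive outputs whose concatenation is a path that starts at the root and has no interior visit to it. Attempts are disjoint, and all words of an attempt have the same role. For a given attempt, $N$ denotes the number of transmissions that remained when it began, including its first one.

An attempt is a *merge* if it ends with the exit at the gate and reads tapes $0$ and $d$ equally often. An attempt is *alerted* if it comes immediately after an attempt that ended at the root and was not a merge.

**Encoding procedure.** The message is a string of *data bits*, continued by ones if necessary. The sender selects its next bit by the following mutually exclusive rules.

- **(E1)** If each of the last $k-1$ outputs is the letter $0$, send $1$.
- **(E2)** If the current attempt has just returned to the root, send a *tag*: $0$ if its role is $0$, and $1$ otherwise.
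- **(E3)** If the current attempt has just arrived at its $i$th choice, send the $i$th term of $\kappa_N$.
- **(E4)** If the current attempt has just arrived at a test on $x_j$, send $1$ in either of the following cases, and $0$ otherwise:
  - (i) the condition fails for the run described by the attempt, with this test as its last step;
  - (ii) the attempt is alerted, and its first bits on tapes $0$ and $j$ differ.
- **(E5)** In all other cases, send the next data bit.

Rules (E3) and (E4) concern only attempts of role $0$, since tests and choices have type $0$. The earlier outputs determine which rule applies.

**Decoding procedure.** By (E1), the concatenation of the outputs is clean, so the receiver can invert $\varphi$. It then finds a factorization into $n$ words that obeys the rules, and reads off the data bits.

**Lemma 8.** *If the plan is safe, this factorization is unique, whatever the number of insertions. Hence the receiver recovers all data bits that were sent.*

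*Proof.* Suppose that there are two factorizations, and apply Lemma 5. At least one piece is an excursion. Every excursion is an attempt in both factorizations, of role $0$ in exactly one of them. If another piece follows, the two factorizations therefore begin it with different tags. Since $V_0\cap V_1=\emptyset$, that piece is again an excursion. Thus all pieces from the first excursion onwards are excursions.

Suppose first that they are all merges. Consider the last one in the factorization where it has role $0$. It uses all $N$ remaining transmissions, so it makes $N-1$ passes and arrives at the gate with $x_d=0$. Its run is legal by (E4) and follows $\kappa_N$ by (E3). This contradicts safety.

Now let $X$ be the first excursion that is not a merge, with roles $0$ and $j$. We claim that its lag is nonzero. If $X$ ends with the exit at the gate, this follows from the definition of a merge. Otherwise $X$ enters some $f_T$, where $T$ is a condition on $x_j$, by a bit $1$ sent under (E4).

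Case (ii) cannot be the reason for that bit. Indeed, if an excursion precedes $X$, it is a merge and $X$ is not alerted. If $X$ is the first excursion and is alerted, the two factorizations have the same past and begin $X$ with the same tag. So the condition $T$ fails, and there are two possibilities.

- If $T$ is $x_j=0$, then $x_j\ne0$. Only the short cycle is available, and the lag equals $x_j$ by (2).
- If $T$ is $x_j\ge0$, then $x_j<0$. Neither cycle increases the difference, and the lag is negative.

This proves the claim.

Consider the next excursion, if there is one, with roles $0$ and $j'$. It is alerted, and its first bits on tapes $0$ and $j'$ are two different tags. By (E4) it cannot get past the guard test $x_{j'}=0$. It therefore enters some $f_T$ from the guard, and $T$ is $x_{j'}=0$ because its exit reads tape $j'$. Its lag is zero, and it is not a merge. By induction the same holds for all later excursions.

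Merges also have lag zero. So exactly one excursion has nonzero lag, and the two factorizations cannot both have $n$ words. ∎

### 4.2 The number of data bits

We call the bits sent under (E2)–(E4) *control bits*, and charge each one to the attempt that caused it.

**Lemma 9.** *Suppose that an attempt is charged at least one control bit. Then there is a legal run that follows $\kappa_N$ and has parameters $(s,v,e)$ with $s\ge G$, such that the attempt*

- *is charged at most $v+2$ control bits,*
- *occupies at least $s$ transmissions, and*
- *contains at least $\lambda e-s$ insertions.*

*Proof.* Suppose that the role is $0$. Let $p_1,\dots,p_{s+1}$ be the instructions visited, not counting a final return to the root. The attempt has reached the first guard test, so $s\ge G$. By (E3) and (E4), the run $p_1,\dots,p_s$ is legal and follows $\kappa_N$. Its passes are the first $s$ outputs of the attempt. The control bits are one for each of its $v$ steps that are not plain, possibly one for $p_{s+1}$, and possibly a tag.

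An attempt of any other role can only be charged a tag. It has then returned to the root, so it contains the first $G+1$ passes of the guard. Take the run formed by the first $G$ instructions. The first $G+1$ outputs have at least $e+1$ edges, and so they contain at least $\lambda(e+1)-(G+1)\ge\lambda e-s$ insertions. ∎

We bound the number of bits sent under (E1) in two ways.

**(S1)** Each such bit is preceded by its own group of $k-1$ error-free transmissions. These lie outside all attempts.

**(S2)** Among those $k-1$ transmitted zeros, all but possibly the first are data bits. So if $k\ge4$ and the data contain no run $0^{k-2}$, rule (E1) is never used. By Harris's inequality [19], which says that increasing events in a product space are positively correlated, the number of such data strings of length $a$ is at least

$$2^a(1-2^{2-k})^a\ge2^{(1-2^{3-k})a}.$$

## 5 Analysis of two programs

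### 5.1 Preliminaries

Counter machines compute all partial computable functions. Two counters suffice if an input $(A,B)$ is presented as $2^A3^B$ [14, Chapters 11 and 14].

We write a counter machine as a program by giving each conditional jump two alternatives: a test $x_j=0$, and a test $x_j\ge0$ that decrements $x_j$. Exactly one of them is legal, and the counters stay nonnegative on legal runs. Each machine ends with an idle instruction, and any dead end is given an idle loop.

**Padding.** Fix $K\ge2$ and take $G=(d+2)K$. To *pad* a part of a program is to put a chain of $K$ idle instructions in front of each of its instructions. Suppose that a run of $s\ge G$ steps stays within the guard and a padded part that follows it. Then $v\le d+(s-G)/K$, that is,

$$v+2\le s/K.\tag{4}$$

**The cycle.** Both programs contain the following part. It is entered with $(x_1,x_2,x_3,x_4)=(A,B,0,0)$, where $A,B\ge1$.

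For $j=1,2,3,4$ in cyclic order there is a loop of two instructions. The first moves one unit from $x_j$ to $x_{j+2}$, with indices modulo $4$, and the second has zero vector. After the second instruction, the run either repeats the loop or proceeds to a test $x_j=0$ and then to the next loop. For even $j$, both loop instructions are tests $x_j\ge0$. For odd $j$, their kind depends on the program.

A legal run can leave a loop only when $x_j=0$. It can overrun this point only if the loop instructions are plain, and it then stays in that loop for good. Apart from this possibility, a legal run proceeds in *rounds*. A round consists of $2A$ steps in an odd loop, a test, $2B$ steps in an even loop, and another test.

### 5.2 Proofs of Theorems 1 and 2

Let $S$ be a computably enumerable set of pairs of positive integers. The first program has $d=5$, no choices and no gate. It has three parts.

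1. The guard.
2. A padded nondeterministic machine that can finish legally with $(x_1,\dots,x_4)=(A,B,0,0)$ for every $(A,B)\in S$, and with no other values. It guesses $A$ and $B$ in $x_1,x_2$ while forming $2^A3^B$ with $x_3,x_4$. It then runs a two-counter recognizer of $S$ and clears $x_3,x_4$.
3. The cycle. Both instructions of each odd loop are tests $x_j\ge0$, and the first of them also increments $x_5$.

The program can be constructed from $K$ and an algorithm enumerating $S$. Every step in its third part is a test.

*Proof of Theorem 1.* Given a Turing machine, let $S$ consist of all pairs if the machine halts, and let $S$ be empty otherwise. Take $k\ge4$ and $K=2^k$.

Suppose that the machine does not halt. Then no legal run reaches the cycle. By (4) and Lemma 9, at most $n/K$ control bits are sent. Lemma 8 and (S2) give, for every $\tau$,

$$R_W(\tau)\ge C_W\ge(1-2^{-k})(1-2^{3-k})\ge1-2^{4-k}.\tag{5}$$

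Suppose that the machine halts. Then there are legal runs with $v/s$ arbitrarily close to $1$, and Lemma 7 gives $C_W=0$. Taking $k$ with $2^{4-k}\le\varepsilon$ proves (a).

For (b), fix a rational $\tau_0$ with $0<\tau_0\le\min\{\tau,1\}$. In the halting case apply (1) with $t=\lfloor\tau_0n\rfloor$ and $s=\lfloor t/\ell\rfloor$. Since $M_W(s,t)=M_W(s,\ell s)=2^{o(s)}$, we obtain

$$R_W(\tau)\le R_W(\tau_0)\le1-\tau_0/\ell.\tag{6}$$

For a fixed Turing machine the graph has $O(2^k)$ edges, so $\ell=O(k)$ by (3). A search therefore finds $k$ with $2^{4-k}<\tau_0/(2\ell)$. By (5) and (6), an approximation of $R_W(\tau)$ to within $\tau_0/(5\ell)$ would decide whether the machine halts. ∎

*Proof of Theorem 2.* Let $r\in(0,1)$ be upper semicomputable and not computable. Take $K=2$, $k=4$ and

$$S=\Big\{(A,B):\frac{A}{A+B+2}>r\Big\}.$$

We show that $\tau_W$ equals $\tau^*:=\lambda(6+r/2)-1$. This number exceeds $1$, and it is uncomputable because $\lambda$ is a positive integer.

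A round has $2(A+B+2)$ passes. Those numbered $1,3,\dots,2A-1$ have seven edges, and the others have six. For a fixed pair in $S$, long legal runs therefore satisfy

$$\frac vs\to1,\qquad\frac es\to6+\frac{A}{2(A+B+2)}.$$

The infimum of the second limit over $S$ is $6+r/2$. Since $\tau^*>2\lambda$, Lemma 7 gives $R_W(\tau)=0$ for all $\tau>\tau^*$.

For the other direction, we claim that every legal run with $s\ge G$ satisfies

$$\lambda e-s\ge\tau^*(v+2).\tag{7}$$

Let $(s_1,v_1,e_1)$ be the parameters of the part of the run before the cycle. The counters are nonnegative there, so $e_1\ge6s_1$. By (4),

$$\lambda e_1-s_1\ge2(6\lambda-1)(v_1+2)\ge\tau^*(v_1+2).$$

In each round the longer passes come first. Hence every initial segment of the cycle has at least $6+r/2$ edges per step on average. It contributes at least $\tau^*$ per test to the left side of (7), which proves the claim.

By (7) and Lemma 9, at most $\tau n/\tau^*$ control bits are sent when there are at most $\tau n$ insertions. Lemma 8 and (S2) give $R_W(\tau)\ge\frac12(1-\tau/\tau^*)>0$ for all $\tau<\tau^*$. ∎

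### 5.3 Proof of Theorem 3

The number $M_W(n,\ell n)$ can be found by finite search. Thus $C_W$ is always the limit superior of a computable rational sequence. The noiseless channel has $C_W=1$.

It remains to realize a given limit superior $r\in[0,1)$. By rounding its defining sequence, we obtain computable positive integers $A_u,B_u$ with

$$A_u+B_u=u+1,\qquad\limsup_{u\to\infty}\frac{A_u}{u+1}=r.$$

Fix $K\ge20$ with $1-1/K\ge r$, and put $k=K+1$.

**The second program.** The sender will select $u$ and then transmit at a rate close to $A_u/(u+1)$. The gate will force it to select a value of $u$ that suits the block length. We use as many counters as needed and reserve the last one, $x_d$, as a clock. There are four parts.

1. The guard, of length $g=G+d$.

2. The *preparation*, which is padded and begins with a choice.
   - Arc $0$ leads to a single unpadded test $x_1=0$, which is its own only successor.
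   - Arc $1$ leads to a loop that counts choices up to the first $0$. Thus the choices $1^u0$ select an integer $u\ge1$. A deterministic machine then puts $(A_u,B_u,0,0)$ into $x_1,\dots,x_4$.

   Let $w=w_u\ge Ku$ be the number of steps of the preparation. Each of these steps also increments a separate counter, which therefore ends with the value $w$.

3. The cycle, with plain odd loops. Each round is extended by one instruction of a deterministic counter machine called the *timer*, whose state is stored in the program graph. An extended round has $L=2u+5$ steps. The timer has its own counters, starts from the value $w$, and works in three stages.
   - In its first $w+1$ instructions it transfers $w$ into two other counters.
   - It then executes two nested loops, which take a finite number of instructions, at least $w^2$.
   - It then idles forever.

   Its counters never exceed $w$.

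4. The gate and two further plain instructions. The gate leads to an instruction that decrements $x_d$. From there the run returns to the gate, either directly or through an idle instruction.

Every instruction in parts 2 and 3 also increments $x_d$. We call an instruction *open* if it is a padding instruction after the first choice, or a timer instruction of the first or third stage. Each open instruction receives the gate as an additional successor. Properties (P1) and (P2) hold.

Suppose that a legal run moves to the gate after an open step $s$. Then $x_d=s-g$, and each decrement takes two or three steps. The deadlines that the run can go on to meet are therefore exactly the integers $N$ with

$$3s-2g+1\le N\le4s-3g+1.\tag{8}$$

**Lower bound.** Let $u$ be large, and put $n=w^2L$. Let $\kappa_N$ begin with $1^u0$ if $N>8wL$, and with $0$ otherwise.

This plan is safe. A run whose first choice is $0$ never reaches the gate. In a legal run with choices $1^u0$, every open step $s$ satisfies

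$$s\le g+w+(w+1)L\le2wL\qquad\text{or}\qquad s\ge w^2L.$$

By (8), such a run meets no deadline $N$ with $8wL<N\le n$.

Put $\theta=\max\{1/K,\ 1-2A_u/L\}$. Each round begins with $2A_u$ plain steps, and all steps of an overrun loop or of part 4 are plain. Together with (4), this gives $v+2\le\theta s$ for every legal run with $s\ge G$ that follows a sequence beginning with $1^u0$.

By Lemma 9, attempts with $N>8wL$ are charged at most $\theta$ control bits per transmission they occupy. By (S1), at most $\theta$ bits are sent under (E1) per transmission outside attempts. All other control bits are sent during the last $8wL$ transmissions. So at least $(1-\theta)n-8wL$ data bits are sent, and Lemma 8 yields

$$\frac{\log M_W(n,\ell n)}{n}\ge\min\Big\{1-\frac1K,\ \frac{2A_u}{2u+5}\Big\}-\frac8w .$$

Taking the limit superior over $u$ gives $C_W\ge r$.

**Upper bound.** Fix $\varepsilon\in(0,1)$. Consider a code of large length $n$ with $t=\ell n$, and fix a message $m^*$. Call a run *regular* if it always takes the legal branch, never overruns a loop and never moves to the gate. Such a run is determined by its choices.

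For each $m\ne m^*$, follow the regular run with a consistent path, letting tape $0$ dictate the choices. Since $x_j(i)\le i$, Lemma 6(a) shows that no test diverts the path before step $n/3$.

Let $I$ be the set of integers in $[n/4+g,\,n/3)$. No step in $I$ is open. Otherwise, by (8), we could continue consistently through part 4 and meet the deadline $n$, contrary to Lemma 6(b).

Suppose that the first choice is $1$. From then on, at least one of any two consecutive steps of the preparation is open. So the preparation is completed, with some value $u$, by step $\min I$. Consequently

$$L\le2w/K+5\le n/30+5,$$

and $I$ contains a timer step. This step is not open, so it belongs to the second stage. We draw two conclusions.

- The first stage is over, so $wL\le n$.
- The third stage has not begun by step $n/4$. For each fixed $u$ it begins at a finite step, so $u$ tends to infinity with $n$, uniformly in $m$.

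For large $n$ we therefore have $L\le w\le\varepsilon n/4$ and $(2A_u+1)/L\le r+\varepsilon$.

Put $s=\lfloor(1-\varepsilon)n\rfloor$. Every tested counter value is at most $w$. By Lemma 6(a), the path reads $0$ from tape $0$ at every test among its first $s$ passes. The number of plain steps among them is at most

$$g+w+(2A_u+1)(n/L+1)\le(r+2\varepsilon)n.$$

Both conclusions also hold if the first choice is $0$, since every later step then tests $x_1=0$. In that case we put $u=0$.

Thus the first $s$ outputs for $m$ are determined by $u\in\{0,\dots,n\}$ and at most $(r+2\varepsilon)n$ bits. By (1), at most $2^{n-s}$ messages share these outputs. Hence

$$M_W(n,\ell n)\le1+(n+1)\,2^{(r+3\varepsilon)n+1}.$$

Since $\varepsilon$ is arbitrary, $C_W\le r$. ∎

## 6 Feedback codes that may stop early

In this section we prove Theorem 4. The channel $W$ is now an arbitrary finite insertion channel.

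Every $s$-step strategy has an error-free output in $\{0,1\}^s$, so $2^{-s}\le\psi_s(\gamma)\le1$. It follows that only $\gamma\le1/\tau$ matters in the definition of $F_s(\tau)$. Moreover, $\psi_s(\gamma)$ is the value of a finite linear program, and $\log\psi_s$ is Lipschitz with constant $\ell s$. Thus the maximum defining $F_s(\tau)$ exists and is computable for rational $\tau>0$. The function $F_s$ is convex, hence continuous on $(0,\infty)$. It remains to prove the two inequalities. Write $t=\lfloor\tau n\rfloor$.

**Upper bound.** Fix $0<\tau'<\tau$, and put $h=\lceil n/s\rceil$. Given a code, extend each encoder to $hs$ transmissions by sending zeros after it stops.

We construct words $z_1,\dots,z_h$ and sets of messages $\mathcal M_0\supseteq\dots\supseteq\mathcal M_h$, where $\mathcal M_0$ contains all messages. Each message in $\mathcal M_i$ has a fixed history of $is$ outputs with concatenation $z_1\cdots z_i$. Put

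$$a_i=\log\frac{|\mathcal M_0|}{|\mathcal M_i|}-isF_s(\tau'),\qquad b_i=|z_1\cdots z_i|-(1+\tau')is,$$

and write $x^+=\max\{x,0\}$.

The next $s$ steps of a uniformly random message in $\mathcal M_i$ form a random strategy. Let $q(z)$ be the probability that it can output $z$. We choose $z_{i+1}$ as follows.

- If $a_i>0$, put $\gamma=b_i^+/a_i$ and choose $z_{i+1}$ with $q(z_{i+1})\ge\psi_s(\gamma)2^{\gamma(|z_{i+1}|-s)}$. Such a word exists by the definition of $\psi_s$.
- If $a_i\le0$, choose $z_{i+1}\in\{0,1\}^s$ with $q(z_{i+1})\ge2^{-s}$.

Let $\mathcal M_{i+1}$ consist of the messages in $\mathcal M_i$ that can output $z_{i+1}$. In both cases the increments of $a_i$ and $b_i$ are bounded independently of $n$, and

$$a_i^+(a_{i+1}-a_i)+b_i^+(b_{i+1}-b_i)\le0.$$

In the first case this follows from the definition of $F_s(\tau')$. In the second, $a_i^+=0$ and $b_{i+1}<b_i$.

As in Blackwell's argument [18], the quantity $(a_i^+)^2+(b_i^+)^2$ therefore grows by $O(1)$ per step. Hence $a_h,b_h\le O(\sqrt n)$.

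For large $n$ the constructed histories thus contain at most $t$ insertions. In the original code, each message of $\mathcal M_h$ stops with a received word that is a prefix of $z_1\cdots z_h$. These prefixes must be distinct, so $|\mathcal M_h|\le\ell hs+1$. We conclude that

$$\log|\mathcal M_0|\le nF_s(\tau')+O(\sqrt n).$$

Letting $\tau'\to\tau$ gives the upper bound.

**Lower bound.** Put $R'=F_s(\tau)-\log(\ell s)/s$. We may assume that $R'>0$. Fix $0<R<R'$, an optimal $\gamma$, and a distribution $P$ attaining $\psi_s(\gamma)$. Take an integer $\Lambda>\ell/(R'-R)$, and put $D=\ell\Lambda$ and $h=\lfloor(n-2D)/s\rfloor$.

To each of $\lfloor2^{Rn}\rfloor$ messages assign $h$ strategies, drawn independently from $P$, to be used one after another. A word $z$ with $|z|\le hs+t$ can be split into $h$ block outputs in at most $(\ell s)^h$ ways. So a given message can produce $z$ with probability at most

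$$(\ell s)^h\,\psi_s(\gamma)^h\,2^{\gamma t}\le2^{-R'n+O(1)}.$$

For a word $y$, let $\mathcal L(y)$ be the list, in increasing order, of the messages that can produce within the budget some word $yy'$ with $|y'|<D$. Fewer than $2^{\ell n+1}$ words $y$ are relevant. The probability that some list has more than $\Lambda$ members is at most

$$2^{\ell n-(\Lambda+1)(R'-R)n+O(1)},$$

which tends to zero. Fix an assignment for which no list is that long.

After $hs$ transmissions the sender knows the received word $z$. Let $y$ be its prefix of length $D\lfloor|z|/D\rfloor$, and let $i\in\{0,\dots,\Lambda-1\}$ be the position of the message in $\mathcal L(y)$. The sender transmits zeros until the received length is at least $|y|+D+i\ell$, and then stops. This takes at most $2D$ transmissions, and the final length lies in

$$\big[\,|y|+D+i\ell,\ |y|+D+(i+1)\ell\,\big).$$

The final length determines $|y|$ and $i$, so the receiver recovers the message. Hence $\widetilde R_W(\tau)\ge R$ for every $R<R'$. ∎

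## 7 Conclusion

The formulas of Shannon [1] and of Maringer, Polyanskii, Vorobyev and Welter [7] have no computable extension to all memoryless channels with synchronization errors under fixed-length feedback coding. This is already the case for binary channels that only insert symbols from a finite list of patterns. For these channels we have characterized the zero-error feedback capacities, and shown that allowing the sender to stop early makes the rate computable.

Our channels use long, specially designed patterns. It remains open how short the patterns can be while the rate stays uncomputable. Also, Theorem 1(b) concerns the dependence of the rate on $W$, whereas the individual uncomputable numbers in Theorems 2 and 3 occur at more than one insertion per transmitted bit. We do not know whether $R_W(\tau)$ can be an uncomputable number for a rational $\tau\le1$.
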